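# Doubly Logarithmic Approximations for Uniform Buy-at-Bulk $k$-Steiner Trees and Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Buy-at-Bulk $k$-Steiner tree problem (BB$k$ST) one selects $k$ terminals and routes their demands to a root, with economies of scale on every edge. Khani and Salavatipour gave an $O(\log^3 n)$-approximation for unit demands. We study the uniform case, where an edge costs its length times a common sub-additive function of its load. Here tree embeddings give ratio $O(\log n)$. We give a deterministic $O(\log\log k)$-approximation for unit demands, and an $O(\log\log D)$-approximation for integer demands of total size $D$. Both bounds also hold if the root is replaced by facilities with arbitrary opening costs.

These results follow from a theorem on networks built from $q\ge2$ cable types, each with a price and a delay per unit length. Terminals may have arbitrary demands, profits and deadlines. We meet any attainable profit quota at cost $O(\log q)\cdot\mathrm{OPT}$, and exceed each deadline by at most a constant factor.

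## 1 Introduction

The problems below ask for two decisions at once: which terminals to serve, and which cables to lay for them. The input is always an undirected graph $G=(V,E)$ on $n$ vertices with edge lengths $d$, a set $T$ of terminals, and a number $k$.

**Uniform Buy-at-Bulk $k$-Steiner Tree:** We are given a root, a positive integer demand $w_v$ for each terminal, and a monotone sub-additive function $f$ with $f(0)=0$. A solution is a tree that routes the demands of at least $k$ terminals to the root. An edge $e$ with load $x$ costs $d(e)f(x)$. In the *facility location version* there is no root. Instead, any vertex $u$ can be opened as a sink at price $o_u\in[0,\infty]$.

**Multi-Cable $k$-Steiner Network (MC$k$):** There are $q$ cable types. Laying type $i$ on an edge $e$ has price $\sigma_i d(e)$ and gives a link of delay $\delta_i d(e)$, where $\sigma_i,\delta_i\ge0$. A *network* consists of links and open sinks, and its *price* is their total price. The *delay* of a vertex is its least delay to an open sink.

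Each terminal has a demand $w_v\ge0$, a profit $p_v\ge0$ and a deadline $\Delta_v\in[0,\infty]$. We must choose a network and a set $S$ of terminals of total profit at least $k$. Each $v\in S$ must have finite delay at most $\Delta_v$. The *cost* to be minimized is the price plus $\sum_{v\in S}w_v\cdot\mathrm{delay}(v)$. Infinite deadlines give a buy-at-bulk problem, and zero demands give a shallow-light problem.

**Related Work:** BB$k$ST with a separate cost function on each edge was studied by Hajiaghayi, Kortsarz and Salavatipour [11]. Khani and Salavatipour [14] improved their ratio to $O(\log^2 n\log D)$, where $D$ is the total demand. In the uniform case with unit demands, a tree embedding [1, 5] followed by dynamic programming gives $O(\log n)$. We know of no better published bound.

Each decision is well understood in isolation. When all terminals must be served, uniform single-sink buy-at-bulk [18] has an LP-based $O(q)$-approximation [7] and constant-factor approximations [10, 20]. Its facility location version has a constant ratio for one cable type [17] and, very recently, for several [22]. See [8] for recent progress with non-uniform costs. When terminals may be left out, constant ratios are known for $k$-MST [3, 6] and for facility location with outliers [4]. These correspond to constant and linear $f$.

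**Our results:** The main theorem is the following.

**Theorem 1** *There is a deterministic polynomial time algorithm that, given a feasible instance of MC$k$ with $q\ge2$ cable types, serves terminals of total profit at least $k$ at cost $O(\log q)\cdot\mathrm{OPT}$. Every served terminal $v$ has delay $O(\Delta_v)$. The hidden constants are absolute.*

For fixed $q$ the ratio is constant. This covers, for example, single-sink rent-or-buy with outliers. For a general function $f$ we obtain:

**Corollary 1** *Uniform BB$k$ST and its facility location version have an $O(\log\log D)$-approximation. With unit demands they have an $O(\log\log k)$-approximation.*

**Proof.** Use the cables $\sigma_j=f(2^j)$, $\delta_j=f(2^j)/2^j$ for $0\le j\le\log_2D$, with unit profits and no deadlines. Sub-additivity and monotonicity give $f(x)\le\sigma_j+\delta_jx$ for all $x$ and $j$. If $2^j\le x<2^{j+1}$, then also $\sigma_j+\delta_jx\le3f(x)$. So it suffices to apply Theorem 1 and route along a least-delay forest. With unit demands some optimal solution has all loads at most $k$, so the cables with $j\le\log_2k$ are enough. ∎

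We do not obtain a ratio independent of $q$, and we prove nothing new for non-uniform costs. The constants are large and have not been optimized.

The rounding in [14] groups terminals by LP value and pays for the LP once per group. To avoid this, terminals of small LP value must share the network built for terminals of large LP value. They then inherit its delays, and these errors can accumulate.

We therefore use an LP whose variables are pieces of cable, each labelled with its delay to a sink. We round it into a list of networks, buying pieces from the longest to the shortest. The rounding runs at many accuracies at once, and each accuracy relies on the next finer one. The finer guarantee is needed in far fewer networks, so the costs form a convergent series.

## 2 An LP Relaxation

We work in the shortest-path metric $d$ and merge vertices at distance zero. Round all nonzero $\sigma_i$ and $\delta_i$ up to powers of 4 and discard dominated types. Prices and delays grow by a factor of at most 4, and afterwards
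$$\sigma_{i+1}\ge4\sigma_i,\qquad \delta_{i+1}\le\delta_i/4 .$$
By trying powers of two we may assume that we know $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, a sufficiently small $B>0$ forces an output of cost zero.

A *direct link* for a terminal $v$ is a sink $u$ with $o_u\le B$, together with a single cable from $v$ to $u$ of price at most $8B$. Let $m_v$ be the least delay of a direct link. Define
$$g_v(h)=w_v\max(h,m_v)/60$$
if $m_v$ is finite and $\max(h,m_v)\le60\Delta_v$, and $g_v(h)=\infty$ otherwise.

**Pieces.** Put $\gamma=102$. A *size* is a power of two between $d_{\min}$ and $2nd_{\max}$. A *scale* is a size or $0$. A *label* is $0$ or an integer power of $1+1/q$.

A *class* is a triple $(i,R,h)$ consisting of a type, a size and a label, with $\sigma_iR\le2000B$. A *piece* $P$ of this class is a tree of length at most $\gamma R$, possibly a single vertex. It has size $R_P=R$, label $h_P=h$, price $c_P=\sigma_iR$ and *toll* $b_P=\delta_iR$. There is also a *sink class*, of type $q+1$, size $\infty$, label $0$ and toll $0$. Its pieces are the vertices $u$ with $o_u\le B$, at price $o_u$.

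**Plans.** A *plan* is a sequence of classes that starts with the sink class and has strictly decreasing types and sizes. Each label after the first is the previous label plus the new toll, rounded up to a label. The *radius* of a plan at a class is the size of the next class, or $0$ at the last class. Let $h(A)$ be the last label of plan $A$. Only polynomially many classes occur in plans. Terminal $v$ may use the plans with $g_v(h(A))\le B$.

$$
\begin{array}{llll}
\textbf{LP-MC}k\quad&\min&\displaystyle\sum_Pc_Px_P+\sum_{v,A}g_v(h(A))\,z_{v,A}\\[2mm]
&\text{s.t.}&\displaystyle\sum_{A\ni C\text{ with radius}\le r}z_{v,A}\ \le\sum_{P\in C:\ d(v,P)\le\gamma r}x_P&\quad\forall v\in T,\text{ class }C,\text{ scale }r\quad(1)\\[2mm]
&&y_v:=\sum_Az_{v,A}\le1&\quad\forall v\in T\quad(2)\\[1mm]
&&\sum_vp_vy_v\ge k&\quad(3)\\[1mm]
&&x,z\ge0
\end{array}
$$

The *strict LP* is the same program with two changes. Non-sink pieces must be paths of length at most $R$, and $\gamma r$ is replaced by $7r$ in (1). The next two lemmas are proved in Appendix A.

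**Lemma 1** *The strict LP has value at most $2000\cdot\mathrm{OPT}$.*

We say that a tree *meets* a ball with center $u$ and radius $\rho$ if one of its vertices is within $\rho$ of $u$. It is *near* the ball if one of its vertices is within $10\rho$ of $u$.

**Lemma 2** *Given balls with nonnegative prizes and $R>0$, in polynomial time we can do one of the following:*

*(a) find a tree of length at most $\gamma R$ that is near balls of total prize at least $R/2$;*

*(b) certify that every path of length at most $R$ meets balls of total prize less than $102R$.*

**Lemma 3** *A solution of LP-MC$k$ of value $O(B)$ can be found in polynomial time.*

**Proof.** Plans are paths in an acyclic digraph on the classes, with one extra end node. Each radius and each value of $g_v$ is determined by a single arc. So $z$ can be replaced by flows with polynomially many variables.

We use approximate separation in the dual, as in [12]. Let $\alpha_{v,C,r}$ be the dual variables of (1). The only large family of dual constraints is
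$$\sum_{v,r:\ d(v,P)\le\gamma r}\alpha_{v,C,r}\le\sigma_iR\qquad\text{for }P\in C=(i,R,h).$$
If $\sigma_i=0$, single-vertex pieces separate these constraints exactly. Otherwise apply Lemma 2 to the balls with center $v$, radius $7r$ and prize $\alpha_{v,C,r}/(3\sigma_i)$. Outcome (a) gives a violated constraint. If no violation of any dual constraint is found, then the dual vector divided by 306 is feasible for the dual of the strict LP.

By Lemma 1, we thus find a violated constraint for every dual vector of value at least $10^6B$. The ellipsoid method collects polynomially many constraints that exclude all such vectors. The LP restricted to the corresponding pieces has value at most $10^6B$. ∎

**Routes.** Fix this solution. For fixed $v$ and $C$, the sets of pieces in (1) are nested. So we can split the plans of $v$ and assign a piece to every class on them, within distance $\gamma$ times the radius. This gives weighted sequences of pieces, which we call the *routes* of $v$. Their total weight is $y_v$, and those through $P$ have weight at most $x_P$.

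The *current piece* of a route at scale $r$ is its last piece of size greater than $r$. It is within distance $\gamma r$ of $v$. Let $h_v$ be a weighted median of the last labels of the routes of $v$, and ignore terminals with $y_v=0$. Then
$$g_v(h_v)\le B\qquad\text{and}\qquad\sum_vy_v\,g_v(h_v)=O(B).\tag{4}$$

## 3 An $O(\log q)$-Approximation for MC$k$

This section proves Theorem 1. Call a terminal *heavy* if $y_v\ge1/2$ and *light* otherwise. Put $K=\lceil\ln(q+1)\rceil$.

> **Algorithm MC$k$**
>
> **Input:** An instance of MC$k$.
> **Output:** A network serving profit at least $k$.
>
> 1. Guess $B$ and solve LP-MC$k$ as in Lemma 3.
> 2. Serve all heavy terminals as in Lemma 4.
> 3. Build the list of networks of Lemma 5.
> 4. While the served profit is below $k$, cut the networks of the list into groups of cost $O(KB)$, and add the group with the most new profit.
> 5. Return the union of everything built in Steps 2 and 4.

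*Figure 1: The algorithm.*

**Lemma 4** *In polynomial time we can find a network of price $O(B)$ in which every heavy terminal $v$ has delay $O(h_v)$.*

**Lemma 5** *In polynomial time we can find a list of $N\ge|T|$ networks of total price $O(NKB)$, using only sinks of price at most $B$. Every terminal $v$ has delay at most $6\gamma h_v$ in at least $\beta y_vN$ of them, where $\beta>0$ is an absolute constant.*

Lemma 4 is proved in Appendix A. We first deduce the theorem from the two lemmas. Cutting out a good part of a large solution is as in [14]. Zhao and Xiao [21] apply the same step to a list of tours.

**Proof of Theorem 1.** Let $k'$ be $k$ minus the profit of the heavy terminals, and assume $k'>0$. By (2) and (3), the light terminals have $\sum p_vy_v\ge k'$. As long as we have served light profit less than $k'$, the unserved light terminals have $\sum p_vy_v\ge k'/2$.

Assign each unserved light $v$ to $\lceil\beta y_vN\rceil$ of its networks from Lemma 5. In each network take a least-delay forest. Concatenate Euler tours of its trees, each starting and ending at its sink. Along this sequence, charge the opening price at the start of each tour, the link price at each traversal, and $g_v(h_v)$ at the first visit of each assigned terminal. By (4), the charges over all networks total $O(NKB)$.

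Group the assigned terminals of a network by the integer part of the preceding charge divided by $KB$. There are $O(N)$ groups, with total profit at least $\beta Nk'/2$. So some group has profit $\Omega(k')$. The stretch from its first terminal to its last has charge $O(KB)$, and we build this stretch. There are two cases.

- The stretch enters several trees. Then it contains the sink of each. Opening them all costs at most $B$ more, and every terminal of the group keeps its delay.
- The stretch lies in one tree. Add the best direct link of the terminal $u$ of the group that minimizes $\max(h_u,m_u)$. Any $v$ in the group can go to the highest vertex of the stretch, then to $u$, and then along this link. Its delay is at most $6\gamma h_v+6\gamma h_u+m_u=O(\max(h_v,m_v))$.

Step 4 therefore ends after $O(1)$ rounds. The total price and the sum of $g_v(h_v)$ over served terminals are both $O(KB)$; for heavy terminals this uses (4). Every served terminal has delay $O(\max(h_v,m_v))$. The definition of $g_v$ now gives both bounds of the theorem. ∎

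It remains to prove Lemma 5.

**Building the list.** Let $M$ be the number of pieces with $x_P>0$, and let $N$ be a large multiple of $M$. We start with $N$ empty networks and process these pieces in order of nonincreasing size. Put $\Lambda=3\gamma$. At any moment, let $\tau_s(v,r)$ be the least delay in network $s$ of a vertex within distance $\gamma r$ of $v$.

For a non-sink piece $P$, take the vertex of least delay in network $s$ among those within distance $2\gamma R_P$ of $P$. Let $H_s(P)$ be that delay plus $\Lambda b_P$. To *buy* $P$ in network $s$, lay its cable type along $P$ and from $P$ to that vertex. The price is at most $3\gamma c_P$, and every vertex of $P$ gets delay at most $H_s(P)$. For a sink piece, $H_s(P)=0$ and buying means opening.

The accuracies are indexed by $t=0,1,2,\dots$, with parameters
$$\eta_t=2^{-t-3},\qquad \Lambda_t=\Lambda(1+8\eta_t),\qquad \Lambda'_t=\Lambda(1+6\eta_t),\qquad Z_t=12/\eta_t^3 .$$
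When $P$ is processed, let $n_t(P)$ be the number of networks with $H_s(P)\le\Lambda'_th_P$. Sort the networks by nondecreasing $H_s(P)$, and give the network of rank $j$ the probability
$$\min\Bigl\{1,\ \sum_{t:\ Z_t\le M,\ \ j\le16Z_tn_t(P)}\frac{K\eta_t\,x_PN}{\max(j,\,n_t(P))}\Bigr\}.\tag{5}$$

We round these probabilities by a theorem of Raghavan [16]. Given probabilities on $N$ elements and $m\le 2^N$ subsets, it finds a selection in deterministic polynomial time. In each subset, the number selected is within $O(\sqrt{N\log m})$ of the sum of the probabilities. We apply it to the set of all networks and to the sets
$$\{s:\ H_s(P)\le\xi<\tau_s(v,r)\}\qquad(v\in T,\ r\text{ a scale},\ \xi\ge0).\tag{6}$$
For each $v$ and $r$ there are only $O(N)$ distinct such sets. So a polynomially large $N\ge|T|$ makes the error at most
$$\zeta=\frac{N}{8M^3(q+1)}.$$
The selected networks buy $P$. In addition, $N/M$ fixed *full* networks buy every piece.

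The probabilities (5) sum to at most $Kx_PN\sum_t\eta_t(1+\ln(16Z_t))=O(Kx_PN)$. Also $c_P=O(B)$ for every piece. So the total price of the list is $O(NKB)$.

The rest of Lemma 5 is the case $t=0$, $r=0$, $h=h_v$ of the next lemma, with $\beta=1/(2Z_0)$.

**Lemma 6** *Let $t\ge0$, let $r$ be a scale, and let $h\ge0$. Let $\Omega$ be a set of routes of $v$, of weight $m$, whose current pieces at scale $r$ have labels at most $h$. Once all pieces of size greater than $r$ have been processed, at least $mN/Z_t$ networks have $\tau_s(v,r)\le\Lambda_th$.*

**Proof.** We use induction on decreasing $r$, for all $t$ at once. The case $h=0$ follows by letting $h$ tend to zero, so assume $h>0$. If $P$ is a non-sink piece on a route of $v$, then $d(v,P)\le\gamma R_P$, and hence
$$H_s(P)\le\tau_s(v,R_P)+\Lambda b_P.\tag{7}$$
Applying (7) along a route shows that every full network has $\tau_s(v,r)\le\Lambda h$. This settles the case $mN/Z_t\le N/M$.

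In the remaining case $Z_t\le M$. Write $\eta=\eta_t$, $\Lambda'=\Lambda'_t$ and $Y=\lceil2mN/Z_t\rceil$. Then $\eta\ge1/M$ and $N/M\le Y\le3mN/Z_t\le N$. Call a piece *blocked* if $16Z_tn_t(P)<Y$. Sinks have $n_t(P)=N$ and are never blocked. All routes below belong to $\Omega$.

*Claim 1. At each scale $\rho\ge r$, the routes whose current piece is blocked have weight less than $\eta m/4$.*

Suppose not, and consider only these routes and their current pieces. We find one such piece $P$, and routes of weight at least $\eta^3m/8$, whose labels at scale $R_P$ are at most $h_P-b_P+\eta h_P$. Let $a$ be a weighted median of the labels of the pieces under consideration.

- Suppose some piece $P$ has $h_P\ge a/\eta$. Take the routes with label at most $a$. Their labels at the larger scale $R_P$ are no greater.
- Otherwise, half of the weight has labels in $[a,a/\eta)$. Split these routes into $1/\eta^2$ groups according to $\lfloor(h_Q-b_Q)/(\eta a)\rfloor$, where $Q$ is the current piece. Take the heaviest group, and let $P$ be its piece of largest size. At scale $R_P$, a route of this group has not yet reached its piece $Q$. Its label there is at most $h_Q-b_Q\le h_P-b_P+\eta h_P$.

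Apply the induction hypothesis to these routes, at scale $R_P$ and accuracy $t+1$. By (7), at least $\eta^3mN/(64Z_t)$ networks have
$$H_s(P)\le\Lambda_{t+1}(1+\eta)h_P\le\Lambda'h_P .$$
Thus $16Z_tn_t(P)\ge3mN/Z_t\ge Y$. This contradicts the fact that $P$ is blocked, and proves Claim 1.

Put $\lambda=\Lambda\eta h/(q+1)$ and $\theta(\infty)=0$. We define values of pieces and numbers $\theta(\rho)$ in order of decreasing scale. A blocked piece has value $\infty$. Any other piece has value
$$\max\{\Lambda'h_P,\ \theta(R_P)+\Lambda b_P+\lambda\}.$$
Let $\theta(\rho)$ be the least $\xi$ such that the routes whose current piece at scale $\rho$ has value at most $\xi$ have weight at least $\eta m/4$.

*Claim 2. $\theta(\rho)\le\Lambda_th$ for every scale $\rho\ge r$.*

Suppose not. For $\xi\in[0,\Lambda_th]$, let $\rho_\xi$ be the largest scale with $\theta(\rho_\xi)>\xi$. Call $\xi$ *exceptional* for a route if the route's current piece at scale $\rho_\xi$ is blocked or has value at most $\xi$. By Claim 1, each $\xi$ is exceptional for weight less than $\eta m/2$. Since $\Lambda_t\le2\Lambda$, the exceptional set of some route has measure less than $\Lambda\eta h$.

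Fix this route, and let $P_\xi$ be its current piece at scale $\rho_\xi$. As $\xi$ grows, $P_\xi$ moves forward along the route. Put
$$I(P)=[\,\theta(R_P),\ \theta(R_P)+\Lambda b_P+\lambda\,).$$
The choice of $\rho_\xi$ gives $\theta(R_{P_\xi})\le\xi$. So a non-exceptional $\xi$ either lies in $I(P_\xi)$, or lies to the right of $I(P_\xi)$ and below $\Lambda'h_{P_\xi}$.

Let $P^*$ be the last piece for which the second alternative ever occurs, and let $h^*$ be its label. Every non-exceptional $\xi>\Lambda'h^*$ then lies in $I(P)$ for some piece $P$ after $P^*$. If there is no $P^*$, put $h^*=0$ and allow every piece. There are at most $q+1$ pieces involved, and their tolls sum to at most $h-h^*$. Therefore
$$\Lambda_th-\Lambda'h^*<\Lambda\eta h+\Lambda(h-h^*)+(q+1)\lambda\le2\Lambda\eta h+\Lambda'(h-h^*).$$
This contradicts $\Lambda_t-\Lambda'=2\Lambda\eta$, and proves Claim 2.

Put $F(\xi)=Y\bigl(1-\xi/(4\Lambda h)\bigr)$.

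*Claim 3. For every scale $\rho\ge r$, once the pieces of size greater than $\rho$ have been processed, at least $F(\theta(\rho))$ networks have $\tau_s(v,\rho)\le\theta(\rho)$.*

We use induction on decreasing $\rho$. Let $\xi=\theta(\rho)\ge\lambda$, and put
$$Y'=F(\xi-\lambda)=F(\xi)+\frac{Y\eta}{4(q+1)}\le Y .$$
Consider the pieces of value at most $\xi$ that are current at scale $\rho$. Let $z_P\le x_P$ be the weight of the routes on which $P$ is current. Then $\sum_Pz_P\ge\eta m/4$.

Each such $P$ has a set $U$ of at least $Y'$ networks with $H_s(P)\le\xi$, in each of which (5) is at least
$$\min\Bigl\{1,\ \frac{K\eta z_PN}{\max(Y,|U|)}\Bigr\}.$$
Indeed, if $n_t(P)\ge Y$, take the first $n_t(P)$ ranks. Otherwise take the first $\lceil Y'\rceil$ ranks. These have $H_s(P)\le\xi$ by (7) and Claim 3 at scale $R_P$. They receive the term of index $t$ in (5) because $P$ is not blocked.

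Let $e$ be the positive part of $Y'-|\{s:\tau_s(v,\rho)\le\xi\}|$ just before $P$ is processed. The members of $U$ with $\tau_s(v,\rho)>\xi$ number at least $e\cdot\max(Y,|U|)/Y$. Their probabilities thus sum to at least $e\cdot\min\{1,K\eta z_PN/Y\}$. They lie in the set (6) for $v,\rho,\xi$, and any network of that set which buys $P$ gets $\tau_s(v,\rho)\le\xi$.

So processing $P$ reduces $e$ to at most $e\exp(-K\eta z_PN/Y)+\zeta$, and processing other pieces never increases $e$. At the end,
$$e\le Y\exp\Bigl(-\frac{K\eta^2mN}{4Y}\Bigr)+M\zeta\le Y\exp(-K/\eta)+M\zeta\le\frac{Y\eta}{4(q+1)} .$$
The last step uses $K/\eta\ge K+\ln(8/\eta)$ and $Y\eta\ge N/M^2$. This proves Claim 3.

By Claims 2 and 3 at $\rho=r$, at least $F(\Lambda_th)\ge Y/2\ge mN/Z_t$ networks have $\tau_s(v,r)\le\Lambda_th$. ∎

## A Missing Proofs

**Proof of Lemma 1.** Take an optimal network that is a forest rooted at its sinks, and replace its cables by the rounded ones. Let $t_v$ be the original delay of a served terminal $v$.

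Let the path of $v$ have length $\ell>0$. Its price is at most $4B$, so at least half of its length uses types with $\sigma_i\ell\le8B$. The fastest of these types gives a direct link, and so $m_v\le8t_v$. This also holds when $\ell=0$.

*Trunks.* For $1\le l\le q$, choose a rooted subforest $X'_l$ that maximizes twice its length of types at least $l$, minus its total length. Then $X'_l$ is at most twice as long as all edges of types at least $l$ together. By maximality, types below $l$ make up at least half of the path from any vertex to $X'_l$.

Let $X_{q+1}$ be the set of sinks, and let $X_l=X'_l\cup X_{l+1}$. Then $X_1$ is the whole forest. Let $d_l(u)$ be the distance in the forest from $u$ to $X_l$. Summing geometric series gives
$$\sum_l\sigma_l\,\mathrm{len}(X_l)\le16\,\mathrm{OPT},\qquad\sum_l\delta_l\,d_{l+1}(v)\le\tfrac{32}{3}\,t_v.\tag{8}$$

*Chunks.* Fix $l$ and a power of two $\rho$. Follow an Euler tour of each tree of $X_l$ from its sink. On reaching an uncovered vertex with $d_{l+1}\in[\rho,2\rho)$, cover the next $\rho$ units of the tour by a *chunk* of level $l$ and width $\rho$.

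For fixed $\rho$, the stretches of length $\rho/2$ just before the chunks are disjoint. On them $d_{l+1}$ lies in $[\rho/2,5\rho/2)$. So each point of a tour lies in such a stretch for at most three values of $\rho$. Hence the widths of the chunks of level $l$ sum to at most $12\,\mathrm{len}(X_l)$.

*Routes.* We build a route for $v$ backwards. A state $(u,i,R)$ consists of an ancestor $u$ of $v$ within distance $4R$, such that $d_{i+1}(u)\le R$. We start at $(v,0,0)$. If $d_{q+1}(u)\le3R$, we finish with the sink of $u$, which is within $7R$ of $v$.

Otherwise let $j$ be the largest index with $d_j(u)\le R$, so that $i<j\le q$. Let $l\ge j$ be the first index with
$$d_{l+1}(u)-d_l(u)>2^{j-l}R .$$
It exists because $d_{q+1}(u)>3R$, and it satisfies $d_l(u)\le3R$. The path from $u$ enters $X_l$ at a vertex of a chunk $Q$ of level $l$, whose width $\rho$ satisfies $\rho\le d_{l+1}(u)-d_l(u)<2\rho$. In particular $d(v,Q)\le7R$.

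Put $(i',R')=(l,2\rho)$ if $\rho\ge R$, and $(i',R')=(j,2R)$ otherwise. We use $Q$, shortcut to a path, as a piece of type $i'$ and size $R'$. The next state is $(u',i',R')$, where $u'$ is the highest vertex of $Q$. This is a valid state, since $u'$ is within $7R+\rho\le4R'$ of $v$ and $d_{i'+1}(u')<2\rho\le R'$. In both cases $i'>i$, $R'>R$ and $R'\le2d_{i'+1}(v)$.

The triple $(Q,i',R')$ determines all later states. So it receives a single label, whichever terminals use it. A route has at most $q$ label roundings, which together lose a factor of at most $\mathrm e$. By (8), the last label of $v$ is at most $\mathrm e\cdot\frac{64}{3}t_v\le60t_v$. Thus $v$ contributes at most $w_vt_v\le B$ to the objective.

Set $x_P=1$ for the pieces used. A chunk of level $l$ and width $\rho$ is used in the first case at price $2\sigma_l\rho$. In the second case, with $j=l-s$, we have $R\le2^s\rho$. These uses cost at most $\sum_{s\ge0}4^{-s}\sigma_l\,2^{s+2}\rho=8\sigma_l\rho$. By (8), all non-sink pieces together cost at most $10\cdot12\cdot16\cdot\mathrm{OPT}=1920\cdot\mathrm{OPT}$. In particular their classes are allowed. The sinks and the terms $g_v$ add at most $\mathrm{OPT}$. ∎

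**Proof of Lemma 2.** We charge prizes to the excess length of a path. This idea goes back to [13] and is used for orienteering in [2].

If a single vertex is near prize $R/2$, return it. Assume from now on that there is no such vertex.

A *unit* is a path together with a set of balls near it, of total prize $\pi>0$, such that the length of the path and all the radii are at most $\pi$. We repeatedly find a unit by one of the following two tests and delete its balls.

*Test 1.* For a vertex $u$ and a number $t\ge0$, take the balls near $u$ of radius at most $t$. If their prize exceeds $t$, they form a unit. It suffices to try the radii as values of $t$.

*Test 2.* For vertices $a\ne b$, put $\phi=d(a,\cdot)$. Call a step $(u,u')$ between distinct vertices *forward* if $\phi(u')-\phi(u)\ge d(u,u')/2$. A path of forward steps from $a$ to $b$ has length at most $2d(a,b)$. Credit a ball with center $c$ and radius $\rho\le d(a,b)$ to the step $(u,u')$ if the ball is near $u$ and
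$$\phi(u)\le\phi(c)+2\rho<\phi(u').$$
A forward path is credited each ball at most once. The maximum credit is a longest-path problem in an acyclic digraph. If it exceeds $2d(a,b)$, we get a unit.

Now suppose both tests fail, and consider the remaining balls. For any forward $a$–$b$ path:

> $(*)$ The balls of radius $\rho\le d(a,b)$ with center within $2\rho$ of the path have total prize at most $3d(a,b)$.

To see this, let the center $c$ be within $2\rho$ of the vertex $u_0$ of the path. Let $u$ be the last vertex with $\phi(u)\le\phi(c)+2\rho$. Then $d(u_0,u)\le8\rho$, so the ball is near $u$. Either the ball is credited, or $u=b$ and Test 1 applies.

For a simple path $W$ from $a$ to $b$, put $D(W)=\max_{u\in W}\min\{d(u,a),d(u,b)\}$. Let $\Pi(W)$ be the prize of the remaining balls of radius less than $D(W)$ that meet $W$. We claim that
$$\Pi(W)\le100\,\mathrm{len}(W)-50\,d(a,b).\tag{9}$$
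For a single edge $\Pi(W)=0$, so (9) holds with $50\,d(a,b)$ to spare.

Otherwise we use induction on the number of vertices. Take a maximal subsequence of $W$ that is a forward $a$–$b$ path. It divides $W$ into subpaths $W_g$. Let $d_g$ be the distance between the ends of $W_g$, and let $D_g=D(W_g)$. Cut each $W_g$ further as follows.

- If $D_g\ge d_g/4$, cut at a vertex attaining $D_g$. By maximality, the ends of one of the two parts do not form a forward step. Their distance exceeds their increase in $\phi$ by at least $D_g/2$.
- If $D_g<d_g/4$, then $W_g$ contains an edge of length at least $d_g/2$. Cut at both ends of this edge.

Apply (9) to all the parts, using the spare amount for single edges. The increases in $\phi$ over the parts sum to $d(a,b)$. Each $W_g$ saves $25D_g$ in the first case and $25d_g$ in the second. So the values $\Pi$ of the parts sum to at most
$$100\,\mathrm{len}(W)-50\,d(a,b)-5\sum_g(D_g+d_g).$$

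Any other ball counted in $\Pi(W)$ meets a part $W'$ of some $W_g$ and has radius $\rho\ge D(W')$. Its center is within $2\rho$ of an end of $W'$. There are three cases.

- If $\rho\le D_g$, apply Test 1 at the at most four ends of parts of $W_g$. These balls have prize at most $4D_g$.
- If $D_g<\rho\le d(a,b)$, the center is within $2\rho$ of an end of $W_g$. By $(*)$, all such balls together have prize at most $3d(a,b)$.
- If $\rho$ exceeds both $D_g$ and $d(a,b)$, the ball is near $a$. By Test 1, all such balls together have prize at most $D(W)\le\max_gD_g+d(a,b)$.

These prizes total at most $5\sum_g(D_g+d_g)$, which proves (9).

Suppose some path $W$ of length at most $R$ meets prize at least $102R$ among the original balls. The balls of radius at least $D(W)$ that it meets are near one of its ends, so they have prize less than $R$. By (9), $W$ therefore meets balls of units whose prizes total at least $R$.

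If some unit has prize $\pi\ge R$, cover the vertices of its path by at most $2\pi/R$ subpaths of length at most $R$. The best of them gives outcome (a).

Otherwise, some of the units met by $W$ have total prize in $[R,2R]$. Fix a base vertex on the path of each unit. The base of a unit met by $W$ is within $12\pi$ of $W$. So these bases lie on a tree of length at most $25R$.

Let there be $u$ units in all. Place $\lfloor2u\pi/R\rfloor$ tokens at the base of each unit of prize $\pi$. Then some $u$ tokens have a spanning tree of length at most $50R$. The 2-approximation for $k$-MST [6] finds $u$ tokens on a tree of length at most $100R$. Their units have prize at least $R/2$. Add the paths of a minimal family of these units with prize at least $R/2$. This adds length at most $3R/2$ and gives outcome (a).

If this procedure fails, no such $W$ exists, which is outcome (b). ∎

**Proof of Lemma 4.** We use ball clustering as in [19] and build one forest per cable type, in the spirit of [7, 20].

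For a heavy terminal $v$, draw a route at random, in proportion to weight, among its routes with last label at most $h_v$. These routes have weight at least $1/4$. A *junction* is a pair $(v,r)$ of a heavy terminal and a scale. Its random piece is the current piece of the random route at scale $r$. This piece equals $P$ with probability at most $4x_P$.

Call $(v,r)$ a *sink junction* if its piece is a sink with probability at least $1/4$. Call it an *$i$-junction* if its piece has type at least $i$ with probability at least $1/2$. An $i$-junction remains one when $r$ is increased.

*Sinks.* Scan the sink junctions by increasing $r$. Keep $(v,r)$ if $d(v,v')>\gamma(r+r')$ for all kept $(v',r')$, and open its cheapest possible sink. The kept junctions have disjoint sets of possible sinks, so the price is at most $16\sum_u o_ux_u$. Every sink junction $(v,r)$ now has an open sink within $3\gamma r$ of $v$.

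*Forests.* Fix $i\le q$. For an $i$-junction $J=(v,r)$ that is not a sink junction, let $\nu_J$ be the law of its piece conditioned on having type in $[i,q]$. Then $\nu_J(P)\le16x_P$. The random *port* of $J$ is the vertex nearest to $v$ on a piece drawn from $\nu_J$. The port of a sink junction is its nearest open sink.

Scan the non-sink $i$-junctions by increasing $r$. Keep $(v,r)$ as a *center* if $d(v,v')>2\gamma(r+r')$ for all earlier centers $(v',r')$. Every $i$-junction $(v,r)$ then has a center or an open sink within $4\gamma r$ of $v$.

For each piece $P$ in the support of some $\nu_{(v,r)}$, fix one such $v$ and put $J_P=(v,R_P)$. This is again an $i$-junction. Install the following capacities, adding them where they overlap.

- Put $16x_P$ on every edge of $P$.
- Spread $16x_P$ over the edges from the vertex of $P$ nearest to $v$ to the ports of $J_P$, according to their probabilities.
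- Spread one unit in the same way from each center to its own ports.

The first two items have capacity-weighted length at most $80\gamma x_PR_P$ for each $P$.

To bound the third, consider the centers $J$ with $\nu_J(P)>0$. Their scales sum to at most $R_P$. This is clear for one center. For several, their ports on $P$ are pairwise more than $\gamma(r+r')$ apart and lie on a closed walk of length at most $2\gamma R_P$. Thus the third item has weighted length at most $16\gamma\sum_Px_PR_P$, summed over types in $[i,q]$.

Let a vertex set $U$ contain a center but no open sink. Call an $i$-junction *inner* if its port lies in $U$ with probability at least $1/2$. If the center is not inner, the cut of $U$ has capacity at least $1/2$.

Otherwise take an inner $i$-junction $J$ of largest scale. It is not a sink junction. For each of its pieces $P$ with port in $U$, the junction $J_P$ has larger scale and so is not inner. Hence the first two items for $P$ contribute at least $8x_P\ge\nu_J(P)/2$ to the cut. The cut therefore has capacity at least $1/4$.

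By [9], if every cut separating a set of terminals has capacity at least 1, then their minimum spanning tree has length at most twice the capacity-weighted length. Apply this with the open sinks contracted and the capacities multiplied by 4. We get a forest $F_i$ joining all centers to open sinks, of length $O(\sum x_PR_P)$, summed over types in $[i,q]$. The prices $\sigma_i$ grow geometrically, so $\sum_i\sigma_i\,\mathrm{len}(F_i)=O(B)$.

*Delays.* Let $V_{q+1}$ be the set of open sinks, and let $V_i=V_{i+1}\cup V(F_i)$. By [15], we can find a forest of length at most $3\,\mathrm{len}(F_i)$ in which every $u\in V_i$ reaches $V_{i+1}$ by a path of length at most $2d(u,V_{i+1})$. Lay cable $i$ on this forest. The total price is $O(B)$.

Since $(v,0)$ is a 1-junction, $v\in V_1$. Route $v$ through $V_2,V_3,\dots$ in turn, and let $\ell_i$ be the length travelled on cable $i$. Then $\ell_i\le2\bigl(d(v,V_{i+1})+\sum_{j<i}\ell_j\bigr)$. Using $\delta_{i+1}\le\delta_i/4$, this gives
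$$\mathrm{delay}(v)\le8\sum_i\delta_i\,d(v,V_{i+1})\le32\gamma\sum_i\delta_ir_i,$$
where $r_i$ is the least scale at which $(v,r_i)$ is an $(i+1)$-junction.

If $r_i>0$, then with probability more than $1/2$ the random route has a piece of type at most $i$ and size at least $r_i$. So $r_i$ is at most twice the expected total size of the route's pieces of type at most $i$. Hence $\sum_i\delta_ir_i$ is at most $8/3$ times the expected total toll, which is at most $h_v$. ∎
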